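# Short Proofs of the 1.1626 Bound for Two-Parallel Machines Scheduling with Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Ye and Zhang showed that a randomized semidefinite programming (SDP) algorithm approximates within 1.1626 the minimum total weighted completion time on two identical machines, each of which accepts at most $q$ jobs. We give two short, independent proofs of this bound. The first uses one exchange argument to obtain the better ratio $9/8$, deterministically and without SDP. The second proves the bound for the original algorithm, with a sufficiently large constant number of rounding trials, and treats all capacities at once.

**Key words.** Capacity constraints, weighted completion time, exchange argument, randomized rounding.

## 1 Introduction

An instance of $P2/q/\sum w_jC_j$ consists of $n$ jobs with positive processing times $p_j$ and positive weights $w_j$, and an integer $q$ with $n/2\le q\le n$. The jobs are to be run without preemption on two identical machines, with at most $q$ jobs on each. The cost to be minimized is $\sum_j w_jC_j$, where $C_j$ is the time at which job $j$ finishes.

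For the problem without capacities, Sahni [5] gave a fully polynomial time approximation scheme (FPTAS), and Skutella [6] gave a reduction to Max-Cut. Yang, Ye and Zhang [10] combined this reduction with the Max-Bisection rounding of Frieze and Jerrum [2] and Ye [11]. Their main theorem says that the resulting Algorithm H has ratio 1.1626. Its proof optimizes a multiplier separately on two ranges of $q/n$, and then minimizes the resulting functions. Woeginger [9] later obtained an FPTAS for the same problem by standard dynamic programming techniques. This gives a better ratio, but no information about Algorithm H.

In this paper, we simplify both the proof that the ratio can be attained and the proof that Algorithm H attains it.

Section 3 gives a complete proof of the first statement, with ratio $9/8$, using only Smith's rule. Thinning a dynamic program by intervals is an old idea [5, 9], and related schemes for quadratic Boolean problems appear in [1, 4]. The simplification lies in the analysis. The standard method [8] places the loads and the cost on geometric grids, and follows by induction the errors that compound in these coordinates. We round a single quantity, the fraction of the work given to the first machine, and modify a complete optimal schedule one stage at a time. Each modification is paid for immediately, so no error in the state has to be carried forward.

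Sections 4 and 5, which do not use Section 3, prove the theorem for Algorithm H itself. We bound the expected overload of the larger side directly. This one estimate replaces the multiplier, the cases for $q/n$ and the three appendix lemmas of [10].

## 2 Preliminaries

Number the jobs so that $p_1/w_1\le\cdots\le p_n/w_n$. By Smith's rule [7], a single machine processes any set of jobs at least cost by running them in this order without idle time. A schedule is therefore described by the set $S\subseteq V=\{1,\dots,n\}$ of jobs on the first machine. It is feasible if $n-q\le|S|\le q$.

Let $Z(S)$ be the cost of $S$, and let $Z^*$ be the least cost of a feasible set. Put $D=\sum_j w_jp_j$. Since $C_j\ge p_j$, we have $D\le Z^*$.

## 3 A Direct Approximation Algorithm

Write $V_j=\{1,\dots,j\}$ and $p(T)=\sum_{i\in T}p_i$. At stage $j$, a set $T\subseteq V_j$ stands for a schedule of the first $j$ jobs, and its cost is the cost of those jobs. Fix a positive integer $N$.

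**Algorithm A**

1. Let $F_0=\{\emptyset\}$.
2. For $j=1,\dots,n$, take as candidates all sets of $F_{j-1}$, with and without job $j$ added. Give each candidate $T$ the label
$$\left(|T|,\ \left\lfloor N\,\frac{p(T)}{p(V_j)}\right\rfloor\right).$$
Let $F_j$ contain one cheapest candidate for each label that occurs.
3. Output a cheapest feasible set of $F_n$.

A stage has at most $(n+1)(N+1)$ labels. If each set is stored by its size, load, cost and predecessor, the algorithm takes $O(n^2N)$ arithmetic operations.

**Theorem 1** *Algorithm A finds a feasible schedule of cost at most $\left(1+\frac{n^2}{2N}\right)Z^*$. In particular, with $N=4n^2$ it is a polynomial time algorithm for $P2/q/\sum w_jC_j$ with ratio $9/8<1.1626$.*

**Proof.** Starting from an optimal set $S_0$, we construct feasible sets $S_1,\dots,S_n$ with $S_j\cap V_j\in F_j$. Given $S_{j-1}$, the set $S_{j-1}\cap V_j$ is a candidate at stage $j$. Replace it by the member of $F_j$ with the same label, leave the later jobs on their machines, and call the result $S_j$.

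The size is unchanged, so $S_j$ is feasible. The cost of the first $j$ jobs does not increase. Their load on either machine changes by at most $p(V_j)/N$, so no later job is delayed by more than this amount. Hence
$$Z(S_j)-Z(S_{j-1})\le\frac1N\sum_{i=1}^{j}\sum_{k=j+1}^{n}p_iw_k .$$
For $i<k$ we have $p_iw_k\le p_kw_i$, and so
$$p_iw_k\le\sqrt{w_ip_i\,w_kp_k}\le\tfrac12(w_ip_i+w_kp_k).$$
Each job occurs in at most $n$ terms of the double sum, which is therefore at most $nD/2\le nZ^*/2$. Adding over the $n$ stages gives $Z(S_n)\le Z^*+n^2Z^*/(2N)$. Since $S_n$ is feasible and lies in $F_n$, the output costs no more. ■

**Remark.** The choice $N=\lceil n^2/(2\eta)\rceil$ gives ratio $1+\eta$ in $O(n^4/\eta)$ operations for any $0<\eta\le1$. Thus the same proof recovers Woeginger's theorem that an FPTAS exists.

## 4 The Semidefinite Algorithm

We first recall Skutella's reduction [6]. Let $w_{ij}=\min\{w_ip_j,w_jp_i\}$ for all $i,j\in V$, and put
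$$W=\sum_{i<j}w_{ij},\qquad w(S)=\sum_{i\in S,\ j\notin S}w_{ij}.$$
If jobs $i<j$ share a machine, then job $i$ adds $p_iw_j=w_{ij}$ to the cost of job $j$. Therefore
$$Z(S)+w(S)=D+W. \tag{1}$$
In particular, $Z^*+w^*=D+W$, where $w^*$ is the largest value of $w(S)$ over feasible sets. The next lemma is a form of the lower bound used in [6].

**Lemma 1** *We have $W\ge3w^*-Z^*$, and $Z(S)\le 2Z^*$ for every $S$.*

**Proof.** Let $x\in\{-1,1\}^n$ describe an optimal partition. Since $w_{ij}=p_ip_j\min\{w_i/p_i,w_j/p_j\}$,
$$D+2W-4w^*=\sum_{i,j}w_{ij}x_ix_j=\int_0^\infty\Big(\sum_{j:\,w_j/p_j>t}p_jx_j\Big)^2dt\ \ge\ 0 .$$
Substituting $D=Z^*+w^*-W$ gives the first claim. The display also gives $w^*\le(D+W)/2$, so $Z(S)\le D+W\le2Z^*$ by (1). ■

The relaxation used in [10] is
$$\text{(SDP)}\qquad
\begin{aligned}
&\text{Maximize}&&\sum_{i<j}w_{ij}\,\frac{1-X_{ij}}2\\
&\text{subject to}&&\sum_{i,j}X_{ij}\le(2q-n)^2,\qquad X_{jj}=1\ \ (j\in V),\qquad X\succeq0 .
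\end{aligned}$$
Its value is at least $w^*$, as one sees by taking $X=xx^T$ for an optimal partition $x$. As in [10], we take (SDP) to be solved exactly.

**Algorithm H** (Yang, Ye and Zhang [10], with their choice $\theta=0.82$)

1. Find an optimal solution $X$ of (SDP).
2. Draw a normal vector with mean zero and covariance $0.82X+0.18I$, and let $x$ be its vector of signs. Let $S$ be a larger one of the two sign classes.
3. Starting from $\tilde S=S$, and as long as $|\tilde S|>q$, delete from $\tilde S$ a node $i$ with the least value of $\sum_{j\notin\tilde S}w_{ij}$.

Steps 2 and 3 form a *trial*. The algorithm makes $\lceil\epsilon^{-1}\ln\epsilon^{-1}\rceil$ independent trials, for a small constant $\epsilon>0$, and outputs the best $\tilde S$. The variant in [10] that tries a grid of values of $\theta$ includes $0.82$, so our bound applies to it too.

The effect of Step 3 is estimated as in [2].

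**Lemma 2** *Let $M=\max\{|S|,q\}/q$. Then $w(S)\le M\,w(\tilde S)$.*

**Proof.** When $|\tilde S|=m$, the $m$ sums compared in Step 3 add up to $w(\tilde S)$. A deletion thus preserves at least the fraction $(m-1)/m$ of the cut. The product of these fractions over all deletions is $1/M$. ■

## 5 Analysis of the Semidefinite Algorithm

For two jointly normal variables with mean zero and correlation $\rho$, the product of their signs has expectation $\frac2\pi\arcsin\rho$; see [3]. Hence, for $i\ne j$,
$$E[x_ix_j]=g(X_{ij}),\qquad\text{where } g(y)=\tfrac2\pi\arcsin(0.82\,y).$$
As in [3, 11], we bound the arcsine by linear functions. For $-1\le y\le1$,
$$g(y)\le0.029+0.594\,y\qquad\text{and}\qquad g(y)\le0.0251+0.587\,y. \tag{2}$$
Both bounds are checked in the Appendix. Put $\delta=0.1595$.

**Lemma 3** *$E[w(S)]\ge(1+\delta)w^*-0.1885\,Z^*$.*

**Proof.** By the first bound in (2), nodes $i\neq j$ are separated with probability
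$$\frac{1-g(X_{ij})}2\ge0.1885+0.594\,\frac{1-X_{ij}}2 .$$
Thus $E[w(S)]\ge0.1885\,W+0.594\,w^*$. Now apply Lemma 1, noting that $3(0.1885)+0.594=1+\delta$. ■

The next lemma handles all capacities together.

**Lemma 4** *If $n\ge3000$, then $E[M]\le1+\delta$.*

**Proof.** Write $|S|=(1+s)n/2$ and $q=(1+r)n/2$. Then $s=|\sum_jx_j|/n$, $r\ge0$, and
$$M=\frac{1+\max\{s,r\}}{1+r}.$$
The second bound in (2) and the constraint $\sum_{i,j}X_{ij}\le r^2n^2$ give
$$E[s^2]\le\frac1n+0.0251+0.587\,r^2\le\delta^2+4\delta r^2 .$$
For any positive $A\ge r$ we have $\max\{s,r\}\le A+s^2/(4A)$. Taking $A=r+\delta/2$, we get
$$E[\max\{s,r\}]\le r+\frac\delta2+\frac{\delta^2+4\delta r^2}{2\delta+4r}\le r+\delta+\delta r .$$
Adding 1 and dividing by $1+r$ proves the lemma. ■

**Theorem 2** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $0<\epsilon\le\epsilon_0$ and every instance of $P2/q/\sum w_jC_j$, Algorithm H returns a feasible schedule whose cost is at most $1.1626\,Z^*$, both with probability at least $1-\epsilon$ and in expectation.*

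**Proof.** Every trial is feasible, since $n/2\le|\tilde S|\le q$. Let $G$ be the event that a given trial has $Z(\tilde S)\le1.16258\,Z^*$. We show that $\Pr(G)$ is bounded below by an absolute constant.

Suppose that $n\ge3000$, and put $\Lambda=M+(1+\delta-E[M])$. Then $E[\Lambda]=1+\delta$. Lemma 4 and $1\le M\le2$ give $M\le\Lambda\le3$. By (1) and Lemmas 2 and 3,
$$E\big[\Lambda\,(Z(\tilde S)-Z^*)\big]=E\big[\Lambda\,(w^*-w(\tilde S))\big]\le(1+\delta)w^*-E[w(S)]\le0.1885\,Z^* .$$
The difference $Z(\tilde S)-Z^*$ is nonnegative, and it exceeds $0.16258\,Z^*$ outside $G$. Therefore
$$1.1595=E[\Lambda]\le3\Pr(G)+\frac{0.1885}{0.16258}<3\Pr(G)+1.15945,$$
and so $\Pr(G)>10^{-5}$.

Suppose that $n<3000$. The covariance matrix in Step 2 has its eigenvalues in $[0.18,n]$, so the normal density at $u$ is at least $(2\pi n)^{-n/2}e^{-\|u\|^2/0.36}$. Every sign vector, including an optimal one, thus has probability at least $(0.045/n)^{n/2}$.

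Hence there is an absolute constant $\epsilon_0\in(0,10^{-5}]$ with $\Pr(G)\ge\epsilon_0$ for all instances. For $\epsilon\le\epsilon_0$, the probability that $G$ fails in every trial is at most $(1-\epsilon)^{\epsilon^{-1}\ln\epsilon^{-1}}\le\epsilon$. Even then the cost is at most $2Z^*$, by Lemma 1. The expected cost is therefore at most $(1.16258+\epsilon)Z^*<1.1626\,Z^*$. ■

**Remark.** In [10] the numerical bound is computed for sufficiently large $n$. Our treatment of $n<3000$ makes the statement hold for every $n$, at the price of a very small $\epsilon_0$. For $n\ge3000$ one may take $\epsilon_0=10^{-5}$.

## 6 Appendix

**Lemma 5** *If $(d,b)$ is $(0.029,\,0.594)$ or $(0.0251,\,0.587)$, then $g(y)\le d+by$ on $[-1,1]$.*

**Proof.** On $[0,1]$ the function $g$ is convex, and the endpoints satisfy $g(0)=0<d$ and $g(1)=0.61205\ldots<d+b$.

On $[-1,0]$, write $0.82\,y=-\sin\phi$ with $0\le\phi<\pi/2$. Then
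$$g(y)-by=\frac b{0.82}\sin\phi-\frac{2\phi}\pi .$$
This concave function of $\phi$ is largest at $\phi_b=\arccos\frac{1.64}{\pi b}$. Its value there is $\frac2\pi(\tan\phi_b-\phi_b)$, which increases with $\phi_b$. For $b=0.594$ we have $\phi_b<0.4974$, and the value is below $0.02899$. For $b=0.587$ we have $\phi_b<0.475$, and the value is below $0.02501$. ■
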